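# Sharp location risk at critical variance-gamma poles under unknown smooth skewing

Claude

*Autonomous unpublished manuscript*

**Abstract**

At shape one, the standardized minimax squared risk for variance-gamma location is asymptotic to $4/(n\log\log n)$ in the plane and to $2d^2/((d-2)n\log n)$ in dimension $d\ge3$. Schubr proved this and showed that unknown parametric skew and scatter cost nothing. We determine how far that conclusion extends when the symmetric density is multiplied by $1+g$, where $g$ is an unknown odd function in a given smoothness ball. For a Hölder ball of any finite order $s$ and any radius, the planar gain disappears: the minimax risk is asymptotic to $4/(n\log(1+s))$. For $d\ge3$ the rate survives and the constant is multiplied by $1+1/s$. For infinitely smooth balls with derivative bounds proportional to $e^{s\mu(s)}$, with $\mu$ nondecreasing, the planar rate survives exactly when $\mu$ grows at most polynomially, and the planar constant exactly when its growth is subpolynomial. These results follow from one risk formula, valid in fixed dimension for shapes within $O(1/\log n)$ of one. Given the smoothness profile, the risk is attained with the shape unknown in that window and the scatter unknown in a compact set. Finally, in the plane at shape one, an estimator that keeps the double-logarithmic rate at the symmetric law must exceed the Hölder minimax risk by a factor $(1-o(1))\log\log\log n$, and this factor is attained.

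## 1 Introduction

The multivariate variance-gamma density of shape one has a pole at which the Fisher information for location diverges slowly. Schubr [1, Theorem 3.1] found the resulting rates, $(n\log\log n)^{-1/2}$ in the plane and $(n\log n)^{-1/2}$ in higher dimensions, with their minimax constants. Theorems 4.2 and 6.1 of [1] show that the constants persist when shape, skew and scatter are estimated. The divergent information is carried by a shrinking neighbourhood of the pole. One might therefore expect any smooth modulation of the density to be equally harmless.

This expectation fails, and we compute by how much. A smooth skewing function cannot imitate a translation very close to the pole, but it can do so outside a radius determined by its smoothness. For Hölder order $s$, only the radii between about $n^{-1/2}$ and $n^{-1/(2+2s)}$ remain informative. In the plane their information per coordinate is

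$$\frac12\int_{n^{-1/2}}^{n^{-1/(2+2s)}}\frac{dr}{r\log(1/r)}=\frac12\log(1+s),$$

which does not grow with $n$. The problem returns to the root-$n$ rate, with a constant that depends on the order of smoothness and not on the radius of the ball.

Section 2 proves matching lower and upper bounds for a general smoothness profile. At shape one they give the following asymptotic minimax risks, where $c_d=2d^2/(d-2)$.

| Skewing function | $d=2$ | $d\ge3$ |
|---|---|---|
| absent [1] | $4/(n\log\log n)$ | $c_d/(n\log n)$ |
| derivatives of order $s$ bounded by $M\exp(s^p)$, $p\ge1$ | $4p/(n\log\log n)$ | $c_d/(n\log n)$ |
| derivatives of order $s$ bounded by $M\exp(se^s)$ | $4/(n\log\log\log n)$ | $c_d/(n\log n)$ |
| Hölder ball of order $s$ | $4/(n\log(1+s))$ | $(1+1/s)\,c_d/(n\log n)$ |

Section 3 finds the exact worst-case cost of keeping the faster planar rate at the symmetric law.

## 2 The sharp location risk under smooth skewing

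The minimax risk is determined by the information in one annulus. For the lower bound we cancel the outer part of a translation by a band-limited skewing function. For the upper bound we multiply the annular score by a Jacobi polynomial, which removes the bias due to skewing and loses a negligible amount of information.

### 2.1 Model and results

Fix $d\ge2$ and $H\ge1$, and write $L=\log n$. Let $f_\nu$ be the density on $\mathbb R^d$ with characteristic function $(1+|t|^2)^{-\nu}$. The data are $n$ independent copies of

$$X=\theta+AZ,\qquad Z\ \text{with density}\ f_\nu(z)\{1+g(z)\}. \tag{1}$$

Here $\theta\in\mathbb R^d$, and $g$ is odd with $|g|\le1$. The matrix $A$ lies in the set $\mathcal A$ of symmetric matrices with eigenvalues in $[1/H,H]$, and the shape lies in $\mathcal N_n=\{\nu:|\nu-1|\le H/L\}$. The case $g=0$ is the symmetric model of [1] with scatter $2A^2$.

For $s>0$ and $k=\lceil s\rceil$, define

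$$[g]_s=\sup_{x,\ |u|=1,\ t>0}\frac{|\partial_u^{k-1}g(x+tu)-\partial_u^{k-1}g(x)|}{t^{\,s-k+1}}.$$

A *smoothness profile* is a nondecreasing function $\mu:(0,\infty)\to[0,\infty]$ that is finite somewhere. For $M>0$, let $\mathcal G=\mathcal G(\mu,M)$ consist of the odd functions with $|g|\le1$ and

$$[g]_s\le Me^{s\mu(s)}\quad\text{whenever }\mu(s)<\infty .$$

The profile equal to zero on $(0,s]$ and infinite afterwards gives a Hölder ball of order $s$. Within the odd functions bounded by one, a ball for the usual Hölder norm lies between two such classes, so it has the same asymptotic risk below.

Put

$$T_n=\max\left\{(\log L)^2,\ \inf_{s>0}\frac{s\mu(s)+L/2}{s+1}\right\},\qquad J_n(\nu)=\int_{T_n}^{L/2}j_\nu(t)\,dt, \tag{2}$$

where, with $b=2(\nu-1)$,

$$j_\nu(t)=\begin{cases}\dfrac{b\,e^{-2bt}}{2(1-e^{-bt})},&d=2,\\[2mm]\dfrac{d-2}{d}\,e^{-bt},&d\ge3.\end{cases}$$

In the plane $j_1(t)=1/(2t)$. The minimax risk is

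$$R_n(\nu)=\inf_{\widehat\theta}\ \sup_{\theta\in\mathbb R^d,\,A\in\mathcal A,\,g\in\mathcal G}\mathbb E\,|A^{-1}(\widehat\theta-\theta)|^2 .$$

**Theorem 2.1.** *For every smoothness profile $\mu$ and every $M>0$, uniformly for $\nu\in\mathcal N_n$,*

$$R_n(\nu)=\frac{d+o(1)}{nJ_n(\nu)}.$$

*The lower bound holds even when $\nu$ and $A=I_d$ are known and $|\theta|+\|g\|_\infty\le n^{-c}$, for some $c>0$ depending on $\mu$. The upper bound is attained by an estimator that uses only the data, $\mu$ and $H$. Along every sequence of parameters in $\mathbb R^d\times\mathcal A\times\mathcal N_n\times\mathcal G$, this estimator satisfies*

$$\sqrt{nJ_n(\nu)}\,A^{-1}(\widehat\theta-\theta)\Longrightarrow N(0,I_d),$$

*with convergence of second moments.*

**Corollary 2.2.** *Let $s_*=\sup\{s:\mu(s)<\infty\}$.*

1. *If $s_*<\infty$, then*
$$nR_n(1)\to\frac4{\log(1+s_*)}\quad(d=2),\qquad n\log n\,R_n(1)\to\frac{2d^2}{d-2}\Bigl(1+\frac1{s_*}\Bigr)\quad(d\ge3).$$

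2. *If $s_*=\infty$ and $d\ge3$, then $n\log n\,R_n(1)\to2d^2/(d-2)$. If $s_*=\infty$ and $d=2$, then*
$$\limsup_{n\to\infty}\,n\log\log n\,R_n(1)=4(1+\gamma),\qquad \gamma=\limsup_{s\to\infty}\frac{\log^+\mu(s)}{\log s}\in[0,\infty].$$
*The first upper limit is a limit whenever the second is. Thus the planar rate of [1] survives if and only if $\gamma<\infty$, and its constant survives if and only if $\gamma=0$.*

3. *If $s_*<\infty$, $\nu_n\in\mathcal N_n$ and $(\nu_n-1)\log n\to\tau$, then*
$$J_n(\nu_n)\to\frac12\int_{1/(1+s_*)}^1\frac{\tau e^{-2\tau v}}{1-e^{-\tau v}}\,dv\quad(d=2),\qquad \frac{J_n(\nu_n)}{\log n}\to\frac{d-2}{2d}\int_{1/(1+s_*)}^1e^{-\tau v}\,dv\quad(d\ge3),$$
*with the first integrand read as $1/v$ at $\tau=0$.*

In [1, Theorem 6.1], a shape deviation of order $1/\log n$ has no first-order effect in the plane. By the third statement it changes the constant as soon as finitely smooth skewing is allowed. Skew enters [1] through a normal mean-variance mixture, which is a different mechanism from (1). Both models contain the symmetric law, and our lower bound applies to any enlargement that contains the small perturbations of that law used below.

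Densities of the form (1) are the skew-symmetric densities of Azzalini and Capitanio [2] and Wang, Boyer and Genton [3]. Ma, Genton and Tsiatis [4] treat regular semiparametric estimation with an unknown skewing function. Our pilot uses the familiar fact that even moments do not depend on this function. For kernels of finite information, Hallin and Ley [5] observe that skewing along the location score makes the information matrix singular. Our least favourable perturbation is a band-limited version of that choice.

Estimating a singular point from the observations near it goes back at least to Hall's endpoint estimator [6]. For unknown *symmetric* univariate noise, adaptation is possible by Stone [7]. Wang and Gao [8] obtain oracle rates under a monotone hazard condition, including examples with logarithmically divergent information. Those results use the symmetry that (1) removes. From [1] we take the annular information calculation, the treatment of the innermost ball, and the scheme of a pilot followed by a score step. The new steps are the two constructions in Sections 2.3 and 2.6, which identify the same outer radius for every profile.

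### 2.2 Density bounds and annular information

Throughout, $n$ is large. Constants $c,C$ may depend on $d,H,\mu,M$, and all estimates are uniform in the parameters. Fix $\alpha\in(0,1]$ with $\mu(\alpha)<\infty$. Since $g(0)=0$, and by taking $s=\alpha$ in (2),

$$|g(x)|\le C|x|^\alpha,\qquad T_n\le(\tfrac12-c)L. \tag{3}$$

We use

$$Q=\exp\{(\log L)^2\},\qquad \Delta=Q/\sqrt n .$$

The number $Q$ grows faster than every power of $L$ and more slowly than every positive power of $n$.

Write $f=f_\nu$, also as a function of $r=|x|$. The normal mixture representation and the Bessel integrals in [9] give

$$f(r)=\frac{(4\pi)^{-d/2}}{\Gamma(\nu)}\int_0^\infty t^{\nu-d/2-1}e^{-t-r^2/(4t)}\,dt=c_{\nu,d}\int_1^\infty e^{-ru}(u^2-1)^{(d-1)/2-\nu}\,du .$$

Let $m=-f'/f$, so that the location score is $\ell(x)=m(r)x/r$. The second integral shows that $m\ge1$ and that $f$ is log-convex in $r$. Hence $m$ is nonincreasing. In the first integral put $t=e^u$ and $r=e^v$. The integrand becomes jointly log-concave in $(u,v)$. Marginals of log-concave functions are log-concave [10], so $rm(r)$ is nondecreasing. Therefore, for all $r,r'>0$,

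$$\|D\ell(x)\|\le \frac{m(r)}r,\qquad m(r)\le m(r')\Bigl(1+\frac{r'}r\Bigr),\qquad m(r)\le C\Bigl(1+\frac1r\Bigr). \tag{4}$$

Also $f(r)+|f'(r)|\le Ce^{-r}$ for $r\ge1$.

Differentiating the first integral and substituting $z=r^2/(4t)$ gives

$$-f'(r)=a(\nu,r)\,r^{b+1-d},\qquad a(\nu,r)=\frac{2^{1-2\nu}}{\pi^{d/2}\Gamma(\nu)}\int_0^\infty z^{d/2-\nu}e^{-z-r^2/(4z)}\,dz. \tag{5}$$

On $[3/4,5/4]\times[0,1]$ the function $a$ is positive, continuous and Lipschitz in $\nu$. Moreover $a(1,0)=1/\omega$, where $\omega$ is the area of the unit sphere.

Let $\xi(r)=1/\log(e/r)$ if $d=2$, and $\xi(r)=1$ if $d\ge3$. On $1/n\le r\le1$ we have $r^b\asymp1$. Integrating (5) from $r$ to $1$ shows that, on this range,

$$|f'|\asymp r^{1-d},\qquad f\asymp\frac{r^{2-d}}{\xi(r)},\qquad rm(r)\asymp\xi(r),\qquad|\partial_\nu\log f|\le CL. \tag{6}$$

Integration by parts with (5) bounds the $f$-mass of the ball of radius $r\in[1/n,1]$ by $Cr^2/\xi(r)$.

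On $1/n\le r\le L/Q$ the integral of (5) diverges uniformly, so $a$ may be replaced by $1/\omega$ to first order. Thus $\omega f\sim(1-r^b)/b$ in the plane and $\omega f\sim r^{b+2-d}/(d-2)$ otherwise. In both cases $\omega r^dm^2f/d\sim j_\nu(\log(1/r))$. For $1/n\le r_1<r_2\le L/Q$ it follows that

$$\frac1d\int_{r_1\le|x|\le r_2}m^2f=(1+o(1))\int_{\log(1/r_2)}^{\log(1/r_1)}j_\nu(t)\,dt. \tag{7}$$

For $1\le t\le L$, $j_\nu(t)$ has order $1/t$ in the plane and order one otherwise. By (3), $J_n=J_n(\nu)$ therefore has order $\log(L/T_n)$ in the plane and order $L$ otherwise. In particular $c\le J_n\le CL$. The same bounds give a stability property that we use repeatedly:

$$\int_{T_n+O(\log L)}^{L/2-(\log L)^2}j_\nu(t)\,dt\sim J_n. \tag{8}$$

Indeed, the change of endpoints costs $O(\log L/T_n+(\log L)^2/L)=o(1)$ in the plane and $O((\log L)^2)$ otherwise. From now on $\sigma=(nJ_n)^{-1/2}$.

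### 2.3 A band-limited skewing function

Take $A=I_d$, and consider shifts $|h|\le\delta:=\sigma\log L$. If $T_n=(\log L)^2$, set $\beta=0$ and omit every term below that involves $\rho$. Otherwise put

$$\rho=Le^{-T_n},\qquad \beta(x)=\int\ell(x-\rho z)\,\varphi(z)\,dz .$$

Here $\varphi$ is a fixed real radial Schwartz function of integral one whose Fourier transform is supported in the unit ball. By (3), $n^{-1/2+c}\le\rho\le L/Q$. We first prove

$$|\beta(x)|+\rho\|D\beta(x)\|\le Cm(r\vee\rho),\qquad|\ell(x)-\beta(x)|\le C\,m(r)\,\frac{\rho}{r\vee\rho}. \tag{9}$$

Since $d\ge2$, splitting at $|x-\rho z|=(r\vee\rho)/2$ gives

$$\int|x-\rho z|^{-1}(1+|z|)^{-d-1}\,dz\le\frac C{r\vee\rho}.$$

The first bound in (9) follows from this and (4) with $r'=r\vee\rho$, the derivative being placed on $\varphi$. For the second we use

$$|\ell(x)-\ell(y)|\le C\,m(|x|)\,\frac{|x-y|}{|y|}.$$

When $|x-y|\le|x|/2$, this follows from the derivative bound in (4). Otherwise the left side is at most $m(|x|)(2|y|+|x|)/|y|$, and $2|y|+|x|\le8|x-y|$. Taking $y=x-\rho z$ and integrating against $|\varphi|$ proves (9).

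Define $g_h=-h\cdot\beta$. This function is odd, and $\|g_h\|_\infty\le C\delta/\rho\le n^{-c}$. Its spectrum lies in the ball of radius $1/\rho$. Bernstein's inequality for such functions [11] states that $\|\partial_u^kg_h\|_\infty\le\rho^{-k}\|g_h\|_\infty$. Applying it at two consecutive orders gives $[g_h]_s\le2\rho^{-s}\|g_h\|_\infty$ for every $s>0$. When $T_n>(\log L)^2$, (2) says that $(s+1)T_n\le s\mu(s)+L/2$ for every $s$. Hence

$$[g_h]_s\le C\delta\rho^{-s-1}\le\frac{C\delta\sqrt n}{L}\,e^{s\mu(s)}\le\frac{C\log L}{L}\,e^{s\mu(s)},$$

with $C$ independent of $s$. Thus $g_h\in\mathcal G$ for large $n$, whatever the value of $M$.

The part of the score left after this cancellation is

$$S=(\ell-\beta)\,\mathbf 1_{\{|x|\ge\Delta\}}.$$

The field $S$ commutes with orthogonal maps. It is therefore odd, and $\int SS^{\mathsf T}f$ is a multiple of the identity. We claim that

$$\int SS^{\mathsf T}f=(1+o(1))J_nI_d. \tag{10}$$

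By (9), we have $\bigl||S|^2-m^2\bigr|f\le Cm(\rho)|f'|$ on $\Delta\le r\le\rho$, and $|S|^2f\le C\rho^2m(\rho)|f'|/r^2$ on $r>\rho$. By (6) and the exponential tail, each of these bounds integrates to $O(\rho m(\rho))=O(\xi(\rho))=o(J_n)$. Equations (7) and (8) now give (10).

If $\beta=0$, apply (7) and (8) on $\Delta\le r\le1/Q$. The remaining radii contribute at most $C+C\int_{1/Q}^1\xi(r)\,dr/r$. In the plane this is $O(\log\log L)$, while $J_n\asymp\log L$. In higher dimensions it is $O((\log L)^2)$. So (10) holds in this case too.

### 2.4 The minimax lower bound

Consider the two probability densities

$$q_h(x)=f(x-h)\{1+g_h(x-h)\},\qquad\widetilde q_h(x)=f(x)\{1+h\cdot S(x)\}.$$

The first belongs to the model and has location $h$. The second is a regular family, with $\|h\cdot S\|_\infty\le C\delta/\Delta=o(1)$. Both equal $f$ at $h=0$. We show that

$$\sup_{|h|\le\delta}\ n\int\bigl(\sqrt{q_h}-\sqrt{\widetilde q_h}\bigr)^2\longrightarrow0. \tag{11}$$

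On $|x|<\Delta$ we have $\widetilde q_h=f$. Removing the factor $1+g_h$ from $q_h$ on this ball costs at most $C(\delta/\rho)^2\Delta^2L=o(1/n)$ in squared Hellinger distance. It remains to compare $f(\cdot-h)$ with $f$ there.

The ball $|x|\le2\delta$ costs $O(\delta^2)$ if $d\ge3$, by the mass bound after (6). In the plane, both densities are at least $f(3\delta)\ge cL$ on this ball. Also (5) gives $0\le f(r)-f(3\delta)\le C(\delta/r)^{1/2}$ for $r\le3\delta$. The squared difference of the two densities thus integrates to $O(\delta^2)$, and the cost is $O(\delta^2/L)$.

For $2\delta\le r\le\Delta$, (6) bounds $|\nabla\sqrt f|^2$ along the segment from $x$ to $x-h$ by $C\xi(\Delta)r^{-d}$. The shift cost on all of $|x|<\Delta$ is consequently at most $C\delta^2\xi(\Delta)\log(\Delta/\delta)$. Since $J_n\ge cL\xi(\Delta)$ and $\log(\Delta/\delta)\le C(\log L)^2$, its product with $n$ is $O((\log L)^4/L)$.

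On $|x|\ge\Delta$, Taylor expansion with (4) and (9) gives

$$\frac{f(x-h)}{f(x)}=1+h\cdot\ell(x)+O\Bigl(\frac{\delta^2m(r)}\Delta\Bigr),\qquad g_h(x-h)=-h\cdot\beta(x)+O\Bigl(\frac{\delta^2m(r)}\Delta\Bigr).$$

The product of the two linear terms has the same order as these remainders. Hence $|q_h-\widetilde q_h|\le C\delta^2mf/\Delta$. Since $\widetilde q_h\ge f/2$ and $\int_{|x|\ge\Delta}m^2f\le CL$, this region contributes at most $Cn\delta^4L/\Delta^2\le CL(\log L)^4/Q^2$ to (11). This proves (11). The $n$-fold products of $q_h$ and $\widetilde q_h$ are therefore within $o(1)$ in total variation.

Fix $U>0$ and restrict $h$ to the cube $[-U\sigma,U\sigma]^d$. Projecting an estimator onto this cube does not increase its loss, and it bounds the loss by $4dU^2\sigma^2$. Replacing $q_h$ by $\widetilde q_h$ then changes the risk by $o(\sigma^2)$. By (10), the family $\widetilde q_h^{\otimes n}$ has Fisher information $(1+o(1))\sigma^{-2}I_d$.

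Give the coordinates of $h$ independent priors with density $(U\sigma)^{-1}\cos^2(\pi h_i/(2U\sigma))$. Each prior has Fisher information $\pi^2/(U\sigma)^2$. The van Trees inequality [12] bounds the Bayes squared risk of a coordinate from below by the reciprocal of the sum of the mean model information and the prior information. The total Bayes risk is thus at least

$$\frac{d\,\sigma^2}{1+\pi^2/U^2+o(1)}.$$

Letting $n\to\infty$ and then $U\to\infty$ proves the lower bound in Theorem 2.1.

### 2.5 A counting pilot

The sample mean need not be consistent for $\theta$ in (1), so we locate the pole directly. Use the first $n_0=\lfloor n/L\rfloor$ observations, and put $r_n=L^3/\sqrt n$. Let $\widetilde\theta$ be a point of $n^{-1}\mathbb Z^d$ whose ball of radius $r_n$ contains the largest number of these observations, with ties broken lexicographically.

Put $r_*=2Hr_n$. We first check that

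$$f(z)\{1+g(z)\}\le(1-c/L)f(r_*)\qquad(|z|\ge2r_*). \tag{12}$$

For $r\ge r_*$ we have $rm(r)\ge c_0/L$, and so $f(r)\le f(r_*)(r_*/r)^{c_0/L}$. Together with (3), this proves (12) for $2r_*\le|z|\le n^{-1/4}$. Beyond $n^{-1/4}$ the factor $(r_*/r)^{c_0/L}$ is at most $e^{-c_0/5}$, so (3) proves (12) up to a small fixed radius. Beyond that radius the left side of (12) is bounded, while $f(r_*)\to\infty$.

Let $N=n_0f(r_*)\operatorname{vol}\{|x|\le r_n\}/\det A$. By (6), $N\ge cL^5$. The lattice point nearest to $\theta$ has expected count at least $N(1-Cr_n^\alpha)$. By (12), each lattice point farther than $(4H^2+1)r_n$ from $\theta$ has expected count at most $N(1-c/L)$. By the binomial Chernoff bounds, any one of these counts falls on the wrong side of $N(1-c/(2L))$ with probability at most $e^{-cL^3}$.

Except with probability $e^{-cL^2}$, all $|Z_i|$ are at most $L^2$. The positive counts are then confined to a deterministic set of at most $n^{d+1}$ lattice points. A union bound gives $|\widetilde\theta-\theta|\le Cr_n$ except with probability $e^{-cL^2}$.

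Even moments of $Z$ do not depend on $g$. Thus

$$\Sigma:=\mathbb E(X-\theta)(X-\theta)^{\mathsf T}=2\nu A^2,\qquad\mathbb E(X-\theta)_1^4=3(1+1/\nu)\Sigma_{11}^2,$$

and these moments determine $(\nu,A)$ through a Lipschitz map. Let $(\widehat\nu,\widehat A)\in\mathcal N_n\times\mathcal A$ be a measurable minimum-distance fit to the corresponding pilot moments centred at $\widetilde\theta$. After truncation at $|Z_i|\le L^2$, the summands centred at $\theta$ are $O(L^8)$. Hoeffding's inequality bounds the error of their averages by $CL^9/\sqrt{n_0}$, except with probability $e^{-cL^2}$. Recentring at $\widetilde\theta$ adds $O(L^6r_n)$. Consequently the event

$$\mathcal E=\bigl\{|\widetilde\theta-\theta|+|\widehat\nu-\nu|+\|\widehat A-A\|\le\epsilon_n\bigr\},\qquad\epsilon_n=L^{10}/\sqrt n,$$

has probability at least $1-e^{-cL^2}$. In all cases $|\widetilde\theta-\theta|\le r_n+H\max_i|Z_i|$, so $\mathbb E|\widetilde\theta-\theta|^4\le Cn$.

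### 2.6 An attaining estimator

By monotonicity of $\mu$, the quotient in (2) at any $s>L$ is at least its value at $L$ minus $1/2$. We may therefore choose $s=s_n\in(0,L]$ at which it is at most $T_n+1$. Put $k=\lceil s\rceil$ and $\rho_1=e^{-T_n-1}/L$. Then

$$n^{-1/2+c}\le\rho_1\le1/Q,\qquad e^{s\mu(s)}\rho_1^{s+1}\le\frac1{L\sqrt n}. \tag{13}$$

Write $\widehat b,\widehat f,\widehat\ell$ for the quantities at shape $\widehat\nu$. Let

$$\chi(v)=P_k^{(\widehat b,0)}(1-2v)\big/P_k^{(\widehat b,0)}(1)$$

be the normalized Jacobi polynomial. It satisfies

$$\int_0^1v^{\widehat b+i}\chi(v)\,dv=0\quad(0\le i<k),\qquad|\chi(v)|\le2,\quad|\chi(v)-1|\le4k^2v\quad(0\le v\le1). \tag{14}$$

The first statement is orthogonality. For the second, $|P_k^{(p,q)}|$ attains its maximum over $[-1,1]$ at an endpoint when $p,q>-1$ and $\max(p,q)\ge-1/2$ [13, Theorem 7.32.1]. Here the endpoint values have moduli $1$ and $\prod_{i\le k}(1+\widehat b/i)=1+o(1)$. The third statement follows from Markov's inequality for the derivative of a polynomial.

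Define

$$V(y)=\frac{|y|^{\widehat b-d}\,y}{\omega}\,\chi\Bigl(\frac{|y|}{\rho_1}\Bigr)\mathbf 1_{\{\Delta\le|y|\le\rho_1\}},\qquad\psi=\frac V{\widehat f},\qquad D_n=\frac1d\int V\cdot\widehat\ell .$$

The estimator is

$$\widehat\theta=\widetilde\theta+\frac{\widehat A}{D_n(n-n_0)}\sum_{i>n_0}\psi(Y_i),\qquad Y_i=\widehat A^{-1}(X_i-\widetilde\theta).$$

By (5), $\psi=(1+o(1))\,\chi(|y|/\rho_1)\,\widehat\ell$ on the annulus, and in particular $|\psi|\le C/\Delta$. By (14), the polynomial factor is $1+O(1/L)$ for $|y|\le\rho_1/L^3$. The radii between $\rho_1/L^3$ and $\rho_1$ carry information $o(J_n(\widehat\nu))$, by (7) and (8). Hence

$$D_n\sim J_n(\widehat\nu),\qquad\int\psi\psi^{\mathsf T}\widehat f=(1+o(1))J_n(\widehat\nu)I_d. \tag{15}$$

On $\mathcal E$ we have $J_n(\widehat\nu)\sim J_n(\nu)$, because $|\partial_\nu\log j_\nu(t)|\le CL$ for $t\le L$.

Condition on a pilot sample in $\mathcal E$. Put $e=\widehat A^{-1}(\theta-\widetilde\theta)$ and $F=A^{-1}\widehat A$, so that $|e|+\|F-I_d\|\le C\epsilon_n=o(\Delta)$. Each $Y_i$ has density

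$$p(y)=\det F\ f(F(y-e))\,w(y),\qquad w(y)=1+g(F(y-e)).$$

On the annulus, (3), (4) and (6) give $w(y)=1+O(|y|^\alpha)$ and

$$\frac{p(y)}{\widehat f(y)}=w(y)\Bigl\{1+e\cdot\widehat\ell(y)+O\Bigl(\frac{\epsilon_n^2}{|y|^2}+\epsilon_nL\Bigr)\Bigr\}. \tag{16}$$

We have $|V|\le C|y|^{1-d}$, $|\widehat\ell|\le C/|y|$ and $\int V\widehat\ell^{\mathsf T}=D_nI_d$. Therefore

$$\mathbb E\psi(Y_i)=D_ne+\int Vw+O\bigl(\epsilon_n\rho_1^\alpha+\epsilon_n^2/\Delta+\epsilon_nL\rho_1\bigr).$$

The remainder is $o(n^{-1/2})$, since $Q$ exceeds every power of $L$.

The term $\int Vw$ is the bias due to skewing. Since $V$ is odd, it equals

$$\frac1\omega\int_{|u|=1}u\int_\Delta^{\rho_1}r^{\widehat b}\,\chi(r/\rho_1)\,\{w(ru)-w(0)\}\,dr\,du .$$

Extending the inner integral to zero changes it by $O(\Delta^{1+\alpha})=o(n^{-1/2})$. By (14) we may then subtract the Taylor polynomial of degree $k-1$ of $r\mapsto w(ru)-w(0)$. The Taylor remainder is at most $\|F\|^s[g]_sr^s$. Also $\|F\|^s\le2$, because $s\le L$. The extended integral is thus at most $CMe^{s\mu(s)}\rho_1^{s+1}$ in absolute value, which is $o(n^{-1/2})$ by (13). We conclude that

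$$\mathbb E\psi(Y_i)=D_ne+o(n^{-1/2}).$$

This mean tends to zero, and the ratio (16) tends to one uniformly on the annulus. By (15), the covariance of $\psi(Y_i)$ is $J_n(I_d+o(1))$. Since $J_n\ge c$, we obtain, conditionally and uniformly on $\mathcal E$,

$$\sigma^{-1}A^{-1}(\widehat\theta-\theta)=\sum_{i>n_0}\zeta_i+o(1),\qquad\sum_{i>n_0}\operatorname{Cov}\zeta_i=I_d+o(1),\qquad|\zeta_i|\le\frac CQ. \tag{17}$$

Here the $\zeta_i$ are independent and centred, and the $o(1)$ terms depend on the data only through the pilot. Lindeberg's theorem gives the normal limit, and (17) gives the second moments on $\mathcal E$.

For every pilot sample $D_n\ge c$, so $|\widehat\theta-\widetilde\theta|\le C/\Delta$. By Cauchy–Schwarz and the fourth-moment bound for $\widetilde\theta$, the contribution of $\mathcal E^c$ to the squared risk is smaller than every power of $1/n$. Theorem 2.1 follows.

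### 2.7 Evaluating the constants

At shape one,

$$J_n=\frac12\log\frac L{2T_n}\quad(d=2),\qquad J_n=\frac{d-2}d\Bigl(\frac L2-T_n\Bigr)\quad(d\ge3).$$

The infimum in (2) is at least $L/(2+2s_*)$. For each fixed $s<s_*$ it is at most $L/(2+2s)+O(1)$. Thus $T_n/L\to1/(2+2s_*)$, also when $s_*=\infty$. This proves the first statement of Corollary 2.2 and the case $d\ge3$ of the second. The substitution $t=vL/2$ in (2) proves the third.

Now let $d=2$ and $s_*=\infty$. If $\gamma'>\gamma$, the choice $s=L^{1/(1+\gamma')}$ gives $T_n\le2L^{\gamma'/(1+\gamma')}$ for large $n$. Conversely, suppose that $\gamma'>0$, $s_0\ge1$, $\mu(s_0)\ge s_0^{\gamma'}$ and $s_0^{1+\gamma'}\le L\le2s_0^{1+\gamma'}$. Treating $s\le s_0$ and $s\ge s_0$ separately in (2) gives $T_n\ge s_0^{\gamma'}/4$. Hence

$$\limsup_{n\to\infty}\frac{\log T_n}{\log L}=\frac\gamma{1+\gamma},$$

and this is a limit when $\gamma$ is. Substitution in $R_n(1)\sim4/(n\log(L/(2T_n)))$ completes the proof of the corollary.

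The two middle rows of the table in Section 1 correspond to $\mu(s)=s^{p-1}$ and $\mu(s)=e^s$. For the latter, splitting at $s=\log L$ and testing $s=\frac12\log L$ show that $T_n\asymp L/\log L$.

## 3 The price of keeping the planar rate

Over a Hölder ball, the planar estimator of Section 2 has risk of order $1/n$ even when there is no skewing. The faster rate can be kept at the symmetric law, but only by enlarging the worst-case risk. We find the necessary factor to first order.

### 3.1 Result

Let $d=2$, $\nu=1$ and $A=I_2$. Fix $\mathcal G=\mathcal G(\mu,M)$, and write $J_n=J_n(1)$ and $R_n=R_n(1)\sim2\sigma^2$. Expectation under $(\theta,g)$ is denoted by $\mathbb E_{\theta,g}$.

**Theorem 3.1.** *Let $B_n\to\infty$ with $B_n\le(\log\log n)/(2J_n)$. Every estimator $\theta_n^*$ with $\mathbb E_{0,0}|\theta_n^*|^2=O(R_n/B_n)$ satisfies*

$$\sup_{\theta,\ g\in\mathcal G}\mathbb E_{\theta,g}|\theta_n^*-\theta|^2\ge(1-o(1))\,R_n\log B_n .$$

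*Conversely, some estimator has risk at most $(1+o(1))R_n/B_n$ at $g=0$, uniformly in $\theta$, and worst-case risk at most $(1+o(1))R_n\log B_n$.*

*In particular, for a Hölder ball of order $s$, risk $O(1/(n\log\log n))$ at the symmetric law forces worst-case risk at least*

$$\frac{(4-o(1))\log\log\log n}{n\log(1+s)}.$$

*This bound is attained by an estimator whose risk at $g=0$ is at most $(4+o(1))/(n\log\log n)$.*

A logarithmic penalty for doing well at one point is known for a normal mean from Bickel [14], and in general form from Brown and Low [15]. The selection rule below is of the type introduced by Lepski [16]. These ideas give the exact constant here because (11) holds for shifts as large as $\sigma\log L$, and because the summands in (17) are uniformly small.

### 3.2 A change of measure

Fix $\eta\in(0,1/2)$. Choose $h$ with $|h|=u\sigma$, where $u^2=2(1-\eta)\log B_n$. Since $B_n\le C\log L$, we have $|h|\le\delta$.

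Under $\widetilde q_h^{\otimes n}$, the log likelihood ratio $\sum_i\log(1+h\cdot S(X_i))$ against $f^{\otimes n}$ has mean $(1+o(1))u^2/2$ and variance $O(u^2)$. This follows from (10) and $\|h\cdot S\|_\infty=o(1)$. By Chebyshev's inequality, the likelihood ratio exceeds $B_n$ with probability $o(1)$.

By the risk hypothesis and Markov's inequality, the event $\{|\theta_n^*|>\eta|h|\}$ has probability $O(1/(B_nu^2))=o(1/B_n)$ under $f^{\otimes n}$. Its probability is therefore $o(1)$ under $\widetilde q_h^{\otimes n}$, and by (11) also under $q_h^{\otimes n}$. Hence

$$\mathbb E_{h,g_h}|\theta_n^*-h|^2\ge(1-o(1))(1-\eta)^2|h|^2=(1-o(1))(1-\eta)^3R_n\log B_n .$$

Letting $\eta\to0$ proves the lower bound.

### 3.3 Choosing between two annuli

Let $\widehat\theta$ be the estimator of Section 2.6 for the profile $\mu$. Let $\widehat\theta^{\,0}$ be the one for the zero profile, computed from the same pilot. The information (2) for the zero profile is asymptotic to $\frac12\log L\ge B_nJ_n$. Fix $\eta\in(0,1/2)$, put $\lambda^2=2(1+3\eta)\log B_n$, and define

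$$\theta_n^*=\begin{cases}\widehat\theta^{\,0},&|\widehat\theta^{\,0}-\widehat\theta|\le(1+\eta)\lambda\sigma,\\ \widehat\theta,&\text{otherwise.}\end{cases}$$

Write $W=(\widehat\theta-\theta)/\sigma$ and $W_0=(\widehat\theta^{\,0}-\theta)/\sigma$. In all cases $|\theta_n^*-\theta|\le\sigma(|W|+(1+\eta)\lambda)$. By Theorem 2.1, the worst-case risk is at most

$$(1+o(1))(1+\eta)^2(1+3\eta)R_n\log B_n .$$

Now take $g=0$. The second alternative in the rule requires $|W|>\lambda$ or $|W_0|>\eta\lambda$. Thus

$$\sigma^{-2}|\theta_n^*-\theta|^2\le|W_0|^2+|W|^2\mathbf 1_{\{|W|>\lambda\}}+\lambda^2\mathbf 1_{\{|W_0|>\eta\lambda\}}. \tag{18}$$

By Theorem 2.1 for the zero profile, the first term has expectation at most $(2+o(1))/B_n$. As in Section 2.6, the event $\mathcal E^c$ contributes less than every power of $1/n$ to the other two.

On $\mathcal E$, apply Bernstein's inequality for bounded sums to (17), in each direction of a sufficiently fine finite net of the circle. Conditionally on the pilot,

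$$\Pr(|W|>x)\le C_\eta\,e^{-(1-\eta)x^2/2}\qquad(1\le x\le L).$$

Also $|W|\le Cn$ on $\mathcal E$. The second term in (18) therefore has expectation

$$O\bigl(\lambda^2B_n^{-(1-\eta)(1+3\eta)}\bigr)+O\bigl(n^2e^{-cL^2}\bigr)=o(1/B_n).$$

The vector $W_0$ has a representation of the form (17) with covariance tending to zero. The same inequality gives $\Pr(|W_0|>\eta\lambda)\le Ce^{-\lambda^2}$ on $\mathcal E$. So the third term in (18) also has expectation $o(1/B_n)$.

For each fixed $\eta$, the risk at $g=0$ is thus at most $(1+o(1))R_n/B_n$. Letting $\eta$ decrease to zero sufficiently slowly with $n$ gives both upper bounds. For a Hölder ball, take $B_n=(\log\log n)/(2J_n)$. Then $J_n\to\frac12\log(1+s)$ and $\log B_n\sim\log\log\log n$, which completes the proof of Theorem 3.1.
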